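\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\win}{\mathrm{Win}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ball}[1]{\mathcal{B}_{#1}}

\begin{document}

\title{\huge Faster Robustly Complete Synthesis of Memoryless Reach-and-Stay Controllers for Lipschitz Systems, with Lower Bounds}
\author{Claude}
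\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of sound and robustly complete reach-and-stay synthesis for discrete-time Lipschitz systems with a compact state space in $\Real^n$ and a box of inputs in $\Real^m$. The dimensions and the Lipschitz constant are fixed, and the dynamics are accessed by numerical evaluation. For a robustness gap $\gamma$, we lower the run time from order $\gamma^{-(2n+m)}$ to $\OO(\gamma^{-n-\max\{n,m\}})$. With one more logarithmic factor, we obtain a single memoryless controller that tolerates, from every initial state, disturbances within $\gamma$ of the largest that any controller tolerates. The new exponent is optimal when $m\ge n$. When $m<n$, a deterministic algorithm with a smaller exponent for Lipschitz constant $100$ would solve B\"uchi games in time $\OO(N^{2-c})$ in the number $N$ of edges, for some $c>0$. Both lower bounds hold when the state space and the target are fixed cubes.
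\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{reach}-and-stay specification asks that the state of a system respect its constraints and, after a transient, remain in a target set forever. It is the set-based form of regulation, as when a converter voltage or a room temperature has to settle in a prescribed band.

Set iterations for invariance and target problems go back to \cite{Bertsekas72,Blanchini92}. For nonlinear dynamics they cannot in general be carried out exactly. Abstraction-based methods \cite{Tabuada09,Reissig17} solve a finite game instead, which is sound but may miss existing controllers. Liu \cite{Liu17} showed that a fine enough abstraction loses no more than an arbitrarily small increase of the disturbance bound, and left the question of complexity aside.

The work closest to ours is that of Li and Liu \cite{LiLiu}. Their Theorems 2 and 3 give a terminating interval algorithm that returns a memoryless controller for the nominal system. Its domain contains every state that is winning under disturbances of size $\gamma=\rho(\varepsilon+\eta)$, where $\rho$ is a Lipschitz constant and $\varepsilon,\eta$ are the state and input precisions. With $N_S$ state cells and $N_U$ sampled inputs, they estimate the run time as $\OO(N_UN_S^2\log N_S)$ for small targets, and that of abstraction-based synthesis as $\OO(N_UN_S^2)$ for fixed $\rho$. Both bounds have exponent $2n+m$ in $1/\gamma$, and we know of no smaller exponent for general Lipschitz systems. Later work covers deterministic B\"uchi specifications without storing transitions \cite{LiSunLiu}, and computes the perturbations tolerated by a symbolic controller that has already been synthesized \cite{AitSi26}. Optimally robust strategies are known for finite models \cite{Majumdar11,Neider17}.

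In this paper, we strengthen the completeness theorem of \cite{LiLiu} in two ways (Theorem \ref{thm:main} and Corollary \ref{co:main}). First, for $\rho\ge1$ the product $N_UN_S^2$ is replaced by the sum $N_UN_S+N_S^2$, so that the exponent becomes $n+\max\{n,m\}$. The speed-up uses additional memory, and we give a trade-off that goes down to linear memory. Second, at the cost of a logarithmic factor, one memoryless controller is sound and robustly complete for all disturbance bounds simultaneously.

We then show how far the exponent can be reduced. It is optimal for $m\ge n$ (Theorem \ref{thm:calls}). For $n\ge2$, we embed an arbitrary co-B\"uchi game, with polylogarithmic overhead, in a system with Lipschitz constant $100$. A deterministic algorithm with exponent below $2n$ would therefore break the quadratic barrier for these games (Theorem \ref{thm:games}). This holds although soundness is required only for the nominal system, which has no opponent.

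The algorithm builds on known ideas. It groups transitions by their rounded nominal successor, a post-decision state in the sense of \cite{Powell}. Its accounting adapts the degree hierarchy of Chatterjee and Henzinger \cite{CH12}, who solve B\"uchi games in time quadratic in the number of vertices. On the usual game, with a vertex for each state-input pair, their bound is $\OO(N_S^2N_U^2)$. Other borrowed tools are credited where they are used.

\emph{\textbf{Notation}}: We write $|\cdot|$ for the infinity norm of a vector and the cardinality of a finite set; $\Ball{r}$ is the closed ball of radius $r$ at the origin; $\e_i$ is the $i$th unit vector and $\mathbf 1=\sum_i\e_i$; and $a_+=\max\{a,0\}$. Unless $\rho$ is declared fixed, constants in $\OO(\cdot)$ depend only on $n$ and $m$.

\section{Control Synthesis by Fixed Points over Landing Points}

\subsection{The synthesis problem}
We study the system
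\begin{align}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in\U,\quad |d_t|\le\delta,
\end{align}
where $\U\subseteq\Real^m$ is compact and nonempty. The case $\delta=0$ is the \emph{nominal} system. The target $\Omega$ and the state space $\X$ are compact, and coordinates are scaled so that $\Omega\subseteq\X\subseteq[0,1]^n$.

\begin{assumption}\label{asp:lip}
A constant $\rho>0$ is given such that
\[
|f(x,u)-f(y,v)|\le\rho\,(|x-y|+|u-v|)
\]
for all $x,y\in[0,1]^n$ and $u,v\in\U$.
\end{assumption}

\begin{definition}
A solution of (\ref{eq:sys}) satisfies the \emph{reach-and-stay} specification if $x_t\in\X$ for all $t$ and $x_t\in\Omega$ for all large $t$. The \emph{winning set} $\win^\delta$ consists of the initial states from which some strategy, possibly depending on the whole history, enforces this against all disturbances bounded by $\delta$. For a \emph{memoryless controller} $\kappa:\X\to\U$, we let $\win^\delta_\kappa\subseteq\win^\delta$ be the set of initial states from which $u_t=\kappa(x_t)$ does so.
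\end{definition}

\begin{problem}[Synthesis for all disturbance bounds]\label{pb:all}
Given $\gamma>0$, find one memoryless controller $\kappa$ and sets $Y^\delta$ such that
\begin{align}\label{eq:goal}
\win^{\delta+\gamma}\subseteq Y^\delta\subseteq\win^\delta_\kappa
\end{align}
for every $\delta\ge0$.
\end{problem}

The guarantee in \cite{LiLiu} is the case $\delta=0$ of (\ref{eq:goal}). Our lower bounds concern a task that is weaker still.

\begin{problem}[Nominal winning set]\label{pb:weak}
Given $\gamma>0$, find a set $Y$ with $\win^\gamma\subseteq Y\subseteq\win^0$.
\end{problem}

Costs are measured on a random access machine with words of logarithmic length. Indices, sampled inputs and the (rational) parameters fit in $\OO(1)$ words. A \emph{call} $(x,u,\nu)$ with rational $x,u$ returns a vector within $2^{-\nu}$ of $f(x,u)$, and repeating a call repeats the answer. Its cost is the number of words needed to hold $x$, $u$ and $\nu$ further bits. An algorithm must be correct for all admissible answers. Testing whether a grid cube lies in $\X$, or in $\Omega$, has unit cost. Sets are returned in a form, such as an array of cubes, that allows membership tests in polylogarithmic time.

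\subsection{Fixed-point approximation of the winning sets}
Fix $\varepsilon>0$ with $1/\varepsilon\in\Z$. A \emph{cell} is a closed cube $\varepsilon(i+[0,1]^n)$, $i\in\Z^n$. Let $P$, $S$ and $G$ be the sets of cells contained in $[0,1]^n$, $\X$ and $\Omega$, respectively. A fixed rounding rule assigns to each $x\in[0,1]^n$ a cell $q(x)\in P$ containing it. Set $\theta=0$ if $\X$ and $\Omega$ are unions of cells, and $\theta=\varepsilon$ otherwise.

Let $V\subseteq\U$ be a finite set such that every $u\in\U$ is within $\eta/2$ of $V$. If $\U$ is finite, we may take $V=\U$ and $\eta=0$; Assumption \ref{asp:lip} is then needed only for $u=v$. Fix also $h\in(0,1]$, and call the elements of $Z=h\Z^n\cap[0,1]^n$ \emph{landing points}. Put
\[
N_S=|P|,\quad N_U=|V|,\quad N_Z=|Z|,\quad M=N_S+N_Z .
\]
The precisions are required to satisfy
\begin{align}\label{eq:gap}
\gamma>\rho\varepsilon+\rho\eta/2+3h+\theta .
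\end{align}

For $q\in P$ with center $c_q$ and $v\in V$, one call followed by rounding gives a point $z(q,v)\in h\Z^n$ within $h$ of $f(c_q,v)$. The pairs $(q,z(q,v))$ with $z(q,v)\in Z$ form the set $E$ of \emph{edges}. This set does not depend on the disturbance bound, which enters only through the following definition.

\begin{definition}\label{def:phi}
For an integer \emph{level} $k\ge0$, let $C_k(z)$ be the set of all cells that meet $z+\Ball{r_k}$, where $r_k=(k+1)h+\rho\varepsilon/2$. For $F\subseteq E$ and $Y\subseteq P$, let
\[
\pre^k_F(Y)=\{q\mid \exists (q,z)\in F:\ C_k(z)\subseteq Y\cap S\},
\]
and let $\Phi^k_F(Y)$ be the largest $A\subseteq P$ such that
\begin{align}\label{eq:phi}
A\subseteq Y\cup\pre^k_F(Y)\cup\big(G\cap\pre^k_F(A)\big).
\end{align}
\end{definition}

The largest set exists because (\ref{eq:phi}) is preserved under unions, and it contains $Y\cup\pre^k_F(Y)$. The map $\Phi^k_F$ is one outer iteration of the classical co-B\"uchi algorithm, restricted to the edges in $F$. If $Y'=\Phi_F^k(Y)$, then each $q\in Y'\setminus Y$ has a \emph{witness}, i.e., an edge $(q,z)\in F$ with
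\begin{align}\label{eq:wit}
C_k(z)\subseteq
\begin{cases}Y'\cap S,& q\in G,\\ Y\cap S,& q\notin G.\end{cases}
\end{align}

The set $\Phi^k_F(Y)$ increases with $Y$ and $F$ and decreases with $k$. Let $W_k$ be the least fixed point of $\Phi^k_E$. Then $W_{k+1}\subseteq W_k$. Also $W_k=\emptyset$ for $k\ge K:=\lceil1/h\rceil$, since then $r_k>1$. We define
\begin{align}\label{eq:Y}
Y^\delta=\{x\in\X\mid q(x)\in W_{\lceil\delta/h\rceil}\}.
\end{align}
As in \cite{Liu17}, completeness follows by letting the surplus disturbance imitate the discretization error.

\begin{proposition}\label{prop:complete}
Under Assumption \ref{asp:lip} and (\ref{eq:gap}), $\win^{\delta+\gamma}\subseteq Y^\delta$ for all $\delta\ge0$.
\end{proposition}
\begin{IEEEproof}
Let $k=\lceil\delta/h\rceil$, $W=W_k$ and $\pre=\pre^k_E$. Take $x\in q\in P$ and $u\in\U$, choose $v\in V$ within $\eta/2$ of $u$, and let $z=z(q,v)$. Every $q'\in C_k(z)$ has a point whose distance from $f(x,u)$ is at most
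\[
r_k+h+\rho(\varepsilon+\eta)/2<\delta+\gamma-\theta .
\]
A disturbance bounded by $\delta+\gamma$ can thus reach every point of $q'$ if $\theta=\varepsilon$, and an interior point of $q'$ if $\theta=0$. In either case it can place the next state $x'\in q'$ so that
\begin{align}\label{eq:place}
q'\notin S\Rightarrow x'\notin\X,\qquad q'\notin G\Rightarrow x'\notin\Omega .
\end{align}

Since $\pre(W)\subseteq W$, the sets $A^0=P$, $A^{j+1}=W\cup(G\cap\pre(A^j))$ decrease to $\Phi^k_E(W)=W$. For $q\in P\setminus W$, let $j(q)$ be the largest $j$ with $q\in A^j$. Suppose that the state lies in such a cell $q$, and that an arbitrary input $u$ is applied. If $q\notin G$, then $q\notin\pre(W)$, and we pick $q'\in C_k(z)\setminus(W\cap S)$. If $q\in G$, then $q\notin\pre(A^{j(q)})$, and we pick $q'\in C_k(z)\setminus(A^{j(q)}\cap S)$. These choices are also possible when $z\notin Z$, because then $C_k(z)\not\subseteq S$. The disturbance moves the state into $q'$ as in (\ref{eq:place}).

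If $q'\notin S$, the solution has left $\X$. Otherwise $q'\in P\setminus W$, with $j(q')<j(q)$ whenever $q\in G$, and we continue from $q'$. If this goes on forever, cells outside $G$ occur infinitely often, and by (\ref{eq:place}) so do states outside $\Omega$. Hence no strategy wins from a point of a cell in $P\setminus W$.
\end{IEEEproof}

\section{One Memoryless Controller Is Robustly Complete for All Disturbance Bounds}
This section shows how to compute all the sets $W_k$ quickly and how to extract the controller. Iterating $\Phi_E^k$ may take about $N_Z$ steps, each of which examines every state-input pair. We instead try small sets of edges first. Whenever a large set turns out to be necessary, many cells become winning at once and pay for its use.

\subsection{A single iteration}
The set $C_k(z)$ can contain a constant fraction of all cells, so it should not be listed explicitly. We avoid this with the prefix-suffix decomposition of \cite{vanHerk}, and compute the inner fixed point in the manner of \cite{LiuSmolka}.

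\begin{lemma}\label{lem:step}
Suppose that $F$ can be read from one list per cell, the lists having total length $N_F$. Repetitions are allowed, and so are entries that can be recognized in constant time as not belonging to $F$. Then $\Phi^k_F(Y)$ and witnesses for its new cells can be found in time $\OO(M+N_F)$ with $\OO(M)$ working memory. The set $\{z\in Z\mid C_k(z)\subseteq Y\cap S\}$ can be found in time $\OO(M)$.
\end{lemma}
\begin{IEEEproof}
Let $l=\lfloor2r_k/\varepsilon\rfloor+1$. In terms of cell indices, $C_k(z)$ is a product of $n$ intervals, each with $l$ or $l+1$ integers. Cut $\{0,\dots,1/\varepsilon-1\}$ into consecutive blocks of $l$ integers, the last possibly shorter. Call an interval \emph{basic} if it is a singleton, or a prefix or suffix of a block, and call a product of $n$ basic intervals a \emph{basic box}. There are at most $3^nN_S$ basic boxes. Each is a single cell or a union of two smaller basic boxes. Each $C_k(z)\subseteq P$ is a union of at most $2^n$ basic boxes.

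These decompositions form an acyclic graph of size $\OO(M)$, which is built in time $\OO(M)$. When a cell is \emph{marked}, we propagate the mark through this graph, stopping at nodes that are already marked. Points $z$ with $C_k(z)\not\subseteq P$ are marked from the start. Any other $z$ is then marked exactly when $C_k(z)$ contains a marked cell. A whole sequence of markings costs $\OO(M)$.

Marking the cells outside $Y\cap S$ proves the last claim, and one scan of the lists then gives $Y_1=Y\cup\pre_F^k(Y)$ with witnesses. Now start afresh, set $A=Y_1\cup G$, and mark the cells outside $A\cap S$. Each $q\in G\setminus Y_1$ reads its list up to the first edge $(q,z)\in F$ with $z$ unmarked, and waits in a queue at $z$. If $z$ becomes marked, $q$ resumes reading. If its list runs out, $q$ is deleted from $A$ and marked. Each entry is read at most once in this phase. By induction, no cell of $\Phi^k_F(Y)$ is ever deleted. The final set $A$ satisfies (\ref{eq:phi}), and the edges at which cells wait are witnesses.
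\end{IEEEproof}

\begin{lemma}\label{lem:progress}
Let $F'\subseteq F\subseteq E$, $\Phi^k_{F'}(Y)=Y$, and $Y'=\Phi^k_F(Y)\ne Y$. Then some edge $(q,z)\in F\setminus F'$ has $q\in Y'\setminus Y$ and $C_k(z)\subseteq Y'\cap S$. Every cell with an edge of $F$ into this $z$ belongs to $\Phi^k_F(Y')$.
\end{lemma}
\begin{IEEEproof}
If every cell of $Y'\setminus Y$ had a witness in $F'$, then $Y'$ would satisfy (\ref{eq:phi}) for $F'$, giving $Y'\subseteq\Phi^k_{F'}(Y)=Y$. So some witness lies in $F\setminus F'$. The second claim follows from $\pre^k_F(Y')\subseteq\Phi^k_F(Y')$.
\end{IEEEproof}

\subsection{Synthesis at one level}
Fix an integer $\sigma\ge1$, which controls memory, and let $\tau_0=\lceil M/N_Z\rceil$ and $s=\sigma\tau_0$. The procedure $\mathrm{Solve}(k,Y,R,Z')$ takes sets $Y,R\subseteq P$ and $Z'\subseteq Z$, and enlarges $Y$ using the edges $E'=E\cap(R\times Z')$. At any moment, $\deg(z)$ denotes the number of cells $q\notin Y$ with $(q,z)\in E'$. To \emph{update with $F$} means to replace $Y$ by $\Phi^k_F(\Phi^k_F(Y))$.

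\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Compute $J=\{z\in Z'\mid\deg(z)\le s\}$. Store all edges from $R\setminus Y$ to $J$, each with an input that produces it.
\item Run through $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, ending with the first value that is at least $\min\{s,|R|\}$. Let $F_\tau$ consist of the stored edges $(q,z)$ with $\deg(z)\le\tau$. As soon as $\Phi^k_{F_\tau}(Y)\ne Y$, update with $F_\tau$, delete the stored edges whose cell has entered $Y$, and begin Step 2 again.
\item If $\Phi^k_{E'}(Y)=Y$, return $Y$. Otherwise update with $E'$, discard the stored edges, and go to Step 1.
\end{enumerate}

\begin{proposition}\label{prop:solve}
Let $r=|R|$ and $w=|Z'|$. The procedure returns a fixed point of $\Phi^k_{E'}$ using memory $\OO(\sigma M)$ and time
\begin{align}\label{eq:solve}
\OO\big((w+1)M+rN_Z+rN_U(1+N_Z/\sigma)\big).
\end{align}
\end{proposition}
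\begin{IEEEproof}
Step 1 takes two passes over $R\times V$. Repeated edges are detected by remembering, for each $z$, the last cell that hit it. At most $sN_Z\le2\sigma M$ edges are stored, in doubly linked lists by cell and by landing point, so that each deletion takes constant time. Step 3 uses Lemma \ref{lem:step} with the lists $(z(q,v))_{v\in V}$, $q\in R$, generated on demand. This gives the memory bound. Call one execution of Steps 1--3 a \emph{round}. Steps 1 and 3 and the deletions cost $\OO(M+rN_U)$ per round.

We have $|F_\tau|\le\tau N_Z$ and $M\le\tau_0N_Z\le2M$. By Lemma \ref{lem:step} and a geometric sum, a run of Step 2 that ends at $\tau$ costs $\OO(\tau N_Z)$.

Consider first the runs that end in an update. If $\tau=\tau_0$, Lemma \ref{lem:progress} with $F'=\emptyset$ shows that the degree of some $z\in Z'$ drops from a positive value to zero. Degrees never increase, so there are at most $w$ such runs, each costing $\OO(M)$. If $\tau>\tau_0$, Lemma \ref{lem:progress} with $F'=F_{\tau/2}$ shows that some degree drops from more than $\tau/2$ to zero. More than $\tau/2$ cells of $R$ enter $Y$, and we charge $\OO(N_Z)$ to each. All these runs together cost $\OO(wM+rN_Z)$.

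Each round also has one run of Step 2 without an update, which costs $\OO(M+N_Z\min\{s,r\})$. Its last set $F_\tau$ contains all edges from $R\setminus Y$ to $J$. If Step 3 then updates, Lemma \ref{lem:progress} with this set as $F'$ and $F=E'$ gives some $z\in Z'\setminus J$ whose degree is zero afterwards. This degree exceeded $s$ in Step 1. Thus every round but the last adds more than $s$ cells of $R$ to $Y$, and there are at most $1+r/s$ rounds. The remaining cost is therefore
\[
\OO\big((1+r/s)(M+N_Z\min\{s,r\}+rN_U)\big).
\]
Since $r/s\le M/s\le N_Z/\sigma$ and $(1+r/s)\min\{s,r\}\le2r$, this is within (\ref{eq:solve}).
\end{IEEEproof}

\subsection{Synthesis at all levels}
Treating the $K$ levels separately would cost a factor of about $1/h$. We bisect the range of levels instead, as is done for thresholded graphs in \cite{Tarjan83}. The controller uses, in each cell, the input found at the highest level at which that cell wins. Similar patching of strategies is used in \cite{Neider17}.

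For $k\ge0$, let $Z_k=\{z\in Z\mid C_k(z)\subseteq W_k\cap S\}$. These sets decrease with $k$, and $Z_K=\emptyset$. Put $W_{-1}=P$ and $Z_{-1}=Z$. The algorithm starts from the pair $(a,b)=(-1,K)$. For a pair with $b-a\ge2$, it sets $k=\lfloor(a+b)/2\rfloor$ and executes
\begin{align}\label{eq:alg}
W_k\leftarrow\mathrm{Solve}(k,\ W_b,\ W_a\setminus W_b,\ Z_a\setminus Z_b).
\end{align}
It then finds $Z_k$ by Lemma \ref{lem:step} and treats $(a,k)$ and $(k,b)$ recursively.

Number the applications of $\Phi$ made in updates consecutively. When one of them adds a cell $q$, record the level $\ell(q)$, the number $\iota(q)$ of the application, and an input $v(q)$ that produces a witness. Only the record with the highest level is kept. Define $\kappa(x)=v(q(x))$, with an arbitrary value on cells that have no record.

\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\X\subseteq[0,1]^n$ be compact, and let Assumption \ref{asp:lip} and (\ref{eq:gap}) hold. For every integer $\sigma\ge1$, algorithm (\ref{eq:alg}) computes the sets (\ref{eq:Y}) and a memoryless controller $\kappa$ such that
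\[
\win^{\delta+\gamma}\subseteq Y^\delta\subseteq\win^\delta_\kappa\qquad\text{for all }\delta\ge0 .
\]
It uses working memory $\OO(\sigma M)$ and time $\OO(T\log(2/h))$, where
\[
T=MN_Z+N_SN_U(1+N_Z/\sigma).
\]
For one prescribed $\delta$, a set and a controller satisfying (\ref{eq:goal}) are computed in time $\OO(T)$ with the same memory.
\end{theorem}
\begin{IEEEproof}
We show in turn that (i) the assignment (\ref{eq:alg}) is correct, (ii) the controller is sound, and (iii) the costs are as stated. The left inclusion is Proposition \ref{prop:complete}.

(i) Assume that the sets at levels $a$ and $b$ are correct, and let $Y$ be the output of Solve. By monotonicity, $W_b\subseteq Y\subseteq\Phi^k_E(Y)\subseteq W_k$. Suppose that $\Phi^k_E(Y)\ne Y$. Lemma \ref{lem:progress} gives an edge $(q,z)\in E\setminus E'$ with $q\in W_k\setminus Y\subseteq W_a\setminus W_b$ and $z\in Z_k\subseteq Z_a$. As the edge is not in $E'$, we must have $z\in Z_b$. But then $q\in\pre^b_E(W_b)\subseteq W_b$, a contradiction. So $Y$ is a fixed point of $\Phi^k_E$ contained in the least one, and $Y=W_k$.

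A cell of $W_0$ is added during the call at the highest level at which it wins, because that call starts from a set $W_b$ not containing it. Hence $\ell(q)=\max\{k\mid q\in W_k\}$ for all $q\in W_0$.

(ii) Let $x_0\in Y^\delta$, apply $\kappa$, and write $q_t=q(x_t)$ and $\ell_t=\ell(q_t)$. Suppose that $x_t\in\X$ and $\ell_th\ge\delta$, as is true for $t=0$. For $z=z(q_t,v(q_t))$,
\[
|x_{t+1}-z|\le\rho\varepsilon/2+h+\delta\le r_{\ell_t}.
\]
Every cell containing $x_{t+1}$ therefore lies in $C_{\ell_t}(z)$, which is a subset of $W_{\ell_t}\cap S$ by (\ref{eq:wit}). Thus $x_{t+1}\in\X$ and $\ell_{t+1}\ge\ell_t$. By induction, the solution stays in $\X$, and $\ell_t$ is eventually constant. From then on, the records of all $q_t$ come from the same call. Now (\ref{eq:wit}) gives $\iota(q_{t+1})\le\iota(q_t)$, with strict inequality if $q_t\notin G$. Hence $q_t\in G$, and so $x_t\in\Omega$, for all large $t$.

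(iii) The recursion has depth $\OO(\log(2/h))$ and makes $K\le N_Z$ calls. At each depth, the sets $W_a\setminus W_b$ are pairwise disjoint, and so are the sets $Z_a\setminus Z_b$. Summing (\ref{eq:solve}) over one depth gives $\OO(T)$. The nested sets computed so far are stored by keeping one level for each cell and each landing point. For one prescribed $\delta$, the single call $\mathrm{Solve}(\lceil\delta/h\rceil,\emptyset,P,Z)$ suffices, and (ii) applies with a constant level.
\end{IEEEproof}

\begin{corollary}\label{co:main}
Let $\U=[0,1]^m$ and $0<\gamma\le1$, and let Assumption \ref{asp:lip} hold with $\rho\ge1$. For one prescribed $\delta$, (\ref{eq:goal}) is achieved in time
\begin{align}\label{eq:time}
\OO\big((\rho/\gamma)^{n+m}+\rho^n\gamma^{-2n}\big).
\end{align}
Problem \ref{pb:all} is solved with an extra factor $\OO(\log(2/\gamma))$.
\end{corollary}
\begin{IEEEproof}
Take $\varepsilon=\eta=1/\lceil8\rho/\gamma\rceil$, $V=\eta\Z^m\cap\U$, $h=\gamma/8$ and $\sigma=N_U$. Then (\ref{eq:gap}) holds and $T=\OO(N_SN_U+MN_Z)$. Moreover, $M=\OO((\rho/\gamma)^n)$, $N_U=\OO((\rho/\gamma)^m)$ and $N_Z=\OO(\gamma^{-n})$.
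\end{IEEEproof}

\begin{remark}
When $\X$ and $\Omega$ are unions of cells, any $h<\rho\eta/6$ gives the gap $\gamma=\rho(\varepsilon+\eta)$ of \cite[Theorem 3]{LiLiu}. For finite $\U$, every gap $\gamma>\rho\varepsilon$ is attainable. With the precisions of Corollary \ref{co:main} and $1\le\sigma\le N_U$, memory $\OO(\sigma N_S)$ gives time $\OO(N_UN_S+N_UN_S^2/\sigma)$ for one $\delta$. Even $\sigma=1$ therefore meets the bound of \cite{LiLiu}, with linear memory and no restriction on the size of the target.
\end{remark}

\begin{example}
The vehicle model used in \cite{LiLiu} has $n=3$ and $m=2$. For systems of these dimensions and fixed $\rho$, the worst-case bound drops from order $\gamma^{-8}$ to order $\gamma^{-6}$. For $n=m=3$, it drops from $\gamma^{-9}$ to $\gamma^{-6}$.
\end{example}

\section{Limits on Time Complexity}
We now account for each of the two terms in (\ref{eq:time}). Throughout this section,
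\begin{align}\label{eq:cubes}
\X=[0,1]^n,\qquad\Omega=[1/2,1]^n .
\end{align}
The winning strategies constructed below are memoryless, and the losing states lose under all strategies. The results are therefore unchanged if winning sets are defined by memoryless strategies, as in \cite{LiLiu}.

\subsection{Evaluations of the dynamics}
The first term is unavoidable, by a hidden-bump argument of the kind used for dynamic programming in \cite{Chow89}.

\begin{theorem}\label{thm:calls}
Let $\U=[0,1]^m$, $\rho\ge1$ and $\gamma\le1/16$. Suppose that a randomized algorithm solves Problem \ref{pb:weak} for (\ref{eq:cubes}) with probability at least $2/3$ for every $f$ satisfying Assumption \ref{asp:lip}. Then, for some such $f$, its expected number of calls is at least $\frac13\lfloor\rho/(16\gamma)\rfloor^{n+m}$, even if calls return exact values. In particular, (\ref{eq:time}) is optimal up to a constant factor when $m\ge n$.
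\end{theorem}
\begin{IEEEproof}
Let the first component of $f_0(x,u)$ be $1+\gamma$ for $x_1\le1/4$, $1-\gamma$ for $x_1\ge1/2$, and affine in between. Let all other components be $3/4$. Every state with $x_1\le1/4$ leaves $\X$ under the nominal dynamics. For $x_1\ge1/2$, we have $f_0(x,u)+\Ball{\gamma}\subseteq\Omega$.

The part of $\X\times\U$ where $x_1\le1/4$ contains at least $\lfloor\rho/(16\gamma)\rfloor^{n+m}$ disjoint open cubes of radius $2\gamma/\rho$. For such a cube, with center $w=(x_w,u_w)$, put
\[
f_w(x,u)=f_0(x,u)-\big(2\gamma-\rho|(x,u)-w|\big)_+\e_1 .
\]
Both $f_0$ and $f_w$ satisfy Assumption \ref{asp:lip}, and they agree outside the cube. For $f_w$, the input $u_w$ shows that $x_w\in\win^\gamma$. The event $x_w\in Y$ thus has probability at most $1/3$ for $f_0$ and at least $2/3$ for $f_w$. The two runs coincide until a call falls in the cube, so the run on $f_0$ makes such a call with probability at least $1/3$. Summing over the cubes proves the claim.
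\end{IEEEproof}

\subsection{Embedding of graph games}
A \emph{co-B\"uchi game} is played on a finite directed graph without dead ends. Each vertex belongs to the controller or to the opponent, and its owner chooses the next edge. The controller wins a play if it visits a given set of \emph{bad} vertices only finitely often. From each vertex, one of the players has a memoryless winning strategy \cite{EJ91}. Exchanging the players gives a B\"uchi game. For graphs of bounded degree with $N$ edges, the best bound we know for finding the winner at every vertex is $\OO(N^2/\log N)$ \cite{CJH03}; see also \cite{CH12}.

Turning such a game into an instance of Problem \ref{pb:weak} meets three obstacles. A Lipschitz map cannot send neighboring states to unrelated places. The nominal system has no opponent. Finally, a connected input set lets the controller choose inputs that lie between legal moves. The first obstacle is overcome by running a Bene\v{s} network \cite{Benes} on the symbolic dynamics of the tent map. The use of shift dynamics to carry a computation goes back at least to \cite{Moore90}.

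We work in enlarged coordinates and rescale at the end. Let $n\ge2$ and $\A=\{0,1\}^n$. For an integer $b\ge3$, put $L=b(2b-1)+2$ and $D=20\cdot2^b$. Let $\pi(0),\dots,\pi(L-1)$ list $\{0,\dots,L-1\}$ in the order $0,2,4,\dots,5,3,1$, so that cyclically consecutive values differ by at most $2$. Put $a_j=2\pi(j)D$ and $I_j=[a_j,a_j+D]$, with $j$ taken modulo $L$. Define $g:\Real\to\Real$ by
\[
g(a_j+D\xi)=a_{j+1}+D(1-|2\xi-1|),\qquad 0\le\xi\le1,
\]
extended continuously so that it is affine on the gaps and constant on the two outer rays. Each gap has length $D$, and $g$ changes by at most $10D$ across it. Hence $g$ and $\bar g(x):=(g(x_1),\dots,g(x_n))$ are $10$-Lipschitz.

Divide each cube $I_j^n$ into \emph{tiles} of side $20$. Label a tile $(j;s_1\cdots s_b)$, where $s_i\in\A$ records, for each coordinate, whether its image under $\bar g^{\,i-1}$ lies in the lower half ($0$) or the upper half ($1$) of $I_{j+i-1}$. This labeling is a bijection, and $\bar g$ maps $(j;s_1\cdots s_b)$ onto the cube of side $40$ formed by the tiles $(j+1;s_2\cdots s_bs)$, $s\in\A$. We call these tiles its \emph{shifts}.

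\begin{lemma}\label{lem:layout}
Let $H$ be a directed multigraph with at most $|\A|^{b-2}$ vertices, some of them bad, and with in- and out-degrees at most $4$. In time $|\A|^bb^{\OO(1)}$, one can subdivide every arc into a path of $L$ arcs and assign distinct tiles to all vertices so that
\begin{enumerate}[label=(\roman*)]
\item every arc leads from a tile to one of its shifts;
\item the tiles of bad vertices lie in $[0,D/2]^n$, and all other assigned tiles lie in $[D/2,2LD]^n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Give the vertices $v$ distinct words $w_v\in\A^{b-2}$. Let $s_v=\mathbf0$ if $v$ is bad and $s_v=\mathbf1$ otherwise, and assign to $v$ the tile $(0;s_vw_v\mathbf0)$. Since $|\A|\ge4$, the arcs leaving $v$ can be given distinct tiles $(1;w_v\mathbf0s)$, and the arcs entering $v$ distinct tiles $(L-1;ss_vw_v)$, with $s\in\A$. Sending the first word of each arc to its second is a partial injection on $\A^b$. Extend it to a permutation.

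Every permutation of $\A^b$ is a product of $2b-1$ permutations, each of which changes only one position of the word. This is trivial for $b=1$. For $b>1$, form the bipartite multigraph on two copies of $\A^{b-1}$ that has one edge per word, joining its last $b-1$ letters to those of its image. This graph is $2^n$-regular, so repeated halving along Euler tours gives a proper edge coloring by $\A$ in linear time. The first factor replaces the first letter of each word by its color. The last factor replaces the color by the first letter of the image. In between there is, for each color, a permutation of $\A^{b-1}$, which is decomposed recursively.

Each factor is realized by $b$ shifts that rotate the word once, with the relevant letter changed as it passes from the front to the back. At every moment the current word is a fixed rotation of the word before the factor, or of the word after it, so distinct words stay distinct. This takes $b(2b-1)=L-2$ shifts in all and gives disjoint paths from $I_1^n$ to $I_{L-1}^n$. Hence (i) holds. Property (ii) follows from the choice of $s_v$ and from $I_j\subseteq[2D,2LD]$ for $j\ne0$.
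\end{IEEEproof}

To supply an opponent, we hide its strategy in a perturbation of $f$ that is too small for the algorithm to see, and amplify this perturbation in a loop inside $\Omega$. Illegal inputs will lead to the boundaries of the tiles, from which every solution loses.

\begin{theorem}\label{thm:games}
Let $n\ge2$ and $a\ge1$, and let $\U=[0,1]^m$ with $m\ge1$, or $\U=\{0,\frac12,1\}$. Suppose that a deterministic algorithm solves Problem \ref{pb:weak} for (\ref{eq:cubes}) in time $\OO(\gamma^{-an})$, for every $f$ satisfying Assumption \ref{asp:lip} with $\rho=100$. Then B\"uchi and co-B\"uchi games with $N$ edges can be solved in time $N^a(\log N)^{\OO(1)}$.
\end{theorem}
\begin{IEEEproof}
The proof has five parts. We (i) label a graph, (ii) build the dynamics, analyze (iii) the winning and (iv) the losing vertices, and (v) simulate the algorithm.

(i) Replace large fan-outs by binary trees with the same owner, and large fan-ins by binary trees. No new vertex is bad. Then double the edge of each vertex of out-degree one. The winners are unchanged, and the game now has $\OO(N)$ vertices, out-degree $2$ and in-degree at most $4$.

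We derive from it a graph $H$ in which each arc carries a closed interval $\Gamma$, its \emph{guard}, and a map $\alpha:\Real\to[-4,4]$. Unless stated otherwise, $\Gamma=\Real$ and $\alpha=\sat$, the projection onto $[-4,4]$. A vertex of the controller keeps its two arcs. A vertex $v$ of the opponent has a single arc, to a new vertex $v^\circ$ that is not bad. On this arc $\alpha$ is a constant $\beta_v\in[-1,1]$, to be chosen later. Three arcs leave $v^\circ$:
\begin{itemize}
\item a loop, with $\Gamma=[-2,2]$ and $\alpha(y)=\sat(4y)$;
\item an arc to the first successor of $v$, with $\Gamma=(-\infty,-2]$;
\item an arc to the second successor of $v$, with $\Gamma=[2,\infty)$.
\end{itemize}
Apply Lemma \ref{lem:layout} with the least possible $b$. The first arc of each path keeps the label of the original arc, and the others have the default label. We use the state space and target
\[
[D/2-2LD,\,D/2+2LD]^n,\qquad[D/2,\,D/2+2LD]^n
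\]
and the disturbance bound $1$. After translation and division by $4LD$, they become (\ref{eq:cubes}) and $\gamma=1/(4LD)$. Since $2^{nb}=\OO(N)$,
\begin{align}\label{eq:size}
\gamma^{-n}=\OO(N\log^{2n}N).
\end{align}

(ii) Only the first input coordinate is used, and we call it $u$. Consider an assigned tile $Q$ with center $c$. Associate an outgoing arc with each of the inputs $0,\frac12,1$, so that every outgoing arc is used. Let
\[
\Pi=c+\{\xi\mid -5\le\xi_2\le10,\ |\xi_i|\le5\text{ for }i\ne2\}.
\]
Take $x=c+\xi\in\Pi$ and $u\in[0,1]$. Let $\bar u$ be the nearest of the three inputs, and let its arc have label $(\Gamma,\alpha)$ and lead to the tile with center $c'$. Define
\begin{align*}
\lambda&=\min\{4,\ \dist(\xi_1,\Gamma)+(\xi_2-1)_++16|u-\bar u|\},\\
p_0&=c'+\alpha(\xi_1)\e_1,\qquad p_1=p_0+10\e_2,\\
p_2&=c'+10\cdot\mathbf1,\qquad\quad p_4=\bar g\big(x+(10-\xi_2)\e_2\big).
\end{align*}
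Let $p_3$ be $p_2$ with its second coordinate replaced by that of $p_4$. For $i\in\{0,1,2,3\}$ and $\lambda\in[i,i+1]$, put
\[
\psi(x,u)=p_i+(\lambda-i)(p_{i+1}-p_i).
\]
At the ties $u\in\{\frac14,\frac34\}$ we have $\lambda=4$, and $p_4$ does not depend on the arc. So $\psi$ is well defined and continuous. On the face $\xi_2=10$ we have $\psi=\bar g$. For $x\in Q$, let $\bar x$ be its coordinatewise projection onto $\Pi$, and set
\begin{align}\label{eq:f}
f_\beta(x,u)=\bar g(x)+\Big(1-\frac{|x-\bar x|}{5}\Big)\big(\psi(\bar x,u)-\bar g(\bar x)\big).
\end{align}
Then $f_\beta=\psi$ on $\Pi$ and $f_\beta=\bar g$ on the boundary of $Q$. Outside the assigned tiles, put $f_\beta=\bar g$.

All the points $p_i$ lie in the cube $\bar g(Q)$ of side $40$, and they are $4$-Lipschitz in $x$. The function $\lambda$ has Lipschitz constants $2$ in $x$ and $16$ in $u$. Thus $\psi$ has constants $84$ and $640$. Since $\bar g$ is $2$-Lipschitz on $Q$, the constant of (\ref{eq:f}) in $x$ is at most $2+86+40/5=96$. Rescaling preserves this constant and turns the one in $u$ into $640\gamma<1$. The pieces fit together continuously, so Assumption \ref{asp:lip} holds with $\rho=100$. Writing $f_0$ for the map with all $\beta_v=0$, we also have, before and after rescaling,
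\begin{align}\label{eq:close}
|f_\beta(x,u)-f_0(x,u)|\le\max_v|\beta_v| .
\end{align}

(iii) Let $c_v$ be the center of the tile of a game vertex $v$. We claim that, if the controller wins from $v$, then $c_v$ is winning under disturbances bounded by $1$, for every $\beta$. Suppose that the state is $c+\xi$, where $c$ is the center of an assigned tile, $|\xi_1|\le5$ and $|\xi_i|\le1$ for $i\ge2$. The guards of the outgoing arcs cover $\Real$. Choose an arc with $\xi_1\in\Gamma$, following a memoryless winning strategy at the controller's game vertices, and apply its input. Then $\lambda=0$, and the next state $p_0+d$ has the same form in the next tile. The resulting path in $H$ either stays eventually in the loop at some $v^\circ$, or traces a play consistent with the winning strategy. In both cases it visits bad vertices finitely often. The claim follows from Lemma \ref{lem:layout} (ii).

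(iv) Suppose that the opponent wins from $v$, and fix a memoryless winning strategy for it and any integer $j\ge0$. For each opponent vertex $w$, let $\beta_w=-4^{-j}$ if the strategy chooses the first successor, and $\beta_w=4^{-j}$ otherwise. We claim that $c_v\notin\win^0$ for $f_\beta$.

Let $\Lambda=20\Z\cap\bigcup_iI_i$, and let $\Sigma$ be the set of states with a coordinate in $\Lambda$. It meets the interior of no tile, so $f_\beta=\bar g$ on $\Sigma$. We have $g(\Lambda)\subseteq\Lambda$. The tent map sends every multiple of $2^{-b}$ to $0$ within $b+1$ steps, so every orbit of $g$ in $\Lambda$ eventually runs through $a_0,\dots,a_{L-1}$ cyclically. A nominal solution that enters $\Sigma$ therefore has a coordinate equal to $a_0=0$ infinitely often, and it violates the specification.

Now let the state be $c+y\e_1+y'\e_2$ in an assigned tile, with $|y|\le4$ and $0\le y'<10$, as it is initially. Apply any input. The segments $p_1p_2$, $p_2p_3$ and $p_3p_4$ lie in $\Sigma$, because their second, first and second coordinates, respectively, are constant and belong to $\Lambda$. So the next state is in $\Sigma$ if $\lambda\ge1$. If $\lambda<1$, then $\dist(y,\Gamma)<1$, and the next state is $c'+\alpha(y)\e_1+10\lambda\e_2$, which has the same form.

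A solution from $c_v$ that avoids $\Sigma$ thus follows a path in $H$, transforms $y$ by the maps $\alpha$, and uses only arcs with $\dist(y,\Gamma)<1$. On each arrival from $w$ at $w^\circ$, it has $y=\beta_w$. While $|y|\le1$, only the loop is available. After $j+1$ loops $y=\pm4$, and only the exit chosen by the opponent's strategy is available. The solution therefore traces an infinite play consistent with this strategy. It is in the interior of a bad tile, and hence outside the target, infinitely often. This proves the claim.

(v) Run the given algorithm on the rescaled system $f_0$, answering each call $(x,u,\nu)$ with accuracy $2^{-\nu-1}$. Test which of the points $c_v$ belong to the returned set $Y$. By (\ref{eq:f}), an answer needs a table lookup and a bounded number of arithmetic operations. With fast integer multiplication, this costs a polylogarithmic factor more than the call is charged. By (\ref{eq:size}) and Lemma \ref{lem:layout}, the total time is $N^a(\log N)^{\OO(1)}$.

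If the controller wins from $v$, then $c_v\in Y$ by (iii). Suppose that the opponent wins from $v$. Let $\nu^*$ be the largest precision requested in the run, and choose $\beta$ as in (iv) with $4^{-j}\le2^{-\nu^*-1}$. By (\ref{eq:close}), every answer given is also admissible for $f_\beta$. The same run is thus a run on $f_\beta$, and its output is contained in the nominal winning set of $f_\beta$. By (iv), $c_v\notin Y$. The vector $\beta$ is used only in this argument and is never computed. Hence $Y$ determines the winner at every vertex.
\end{IEEEproof}

\begin{remark}
Theorem \ref{thm:games} is a reduction, not an unconditional lower bound. It shows that time $\OO(\gamma^{-2n+c})$ with $0<c\le n$ would give time $N^{2-c/n}(\log N)^{\OO(1)}$ for B\"uchi games. The algorithm may adapt its partition and request any precision, provided that it pays for the digits. Exact real evaluation at unit cost is not covered. The case of three inputs indicates why, for switched systems, Theorem \ref{thm:main} leaves the exponent $2n$ of \cite{LiLiu} unchanged.
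\end{remark}

\section{Conclusions}
For Lipschitz systems with fixed dimensions, a fixed Lipschitz constant and a box of inputs, sound and robustly complete reach-and-stay synthesis with gap $\gamma$ takes time $\OO(\gamma^{-n-\max\{n,m\}})$. One more logarithmic factor yields a single memoryless controller that is within $\gamma$ of the best disturbance tolerance at every state. The exponent is optimal for $m\ge n$. For $m<n$ and Lipschitz constants of at least $100$, a deterministic algorithm can lower it only by lowering the exponent for sparse B\"uchi games. These are worst-case results, and we have not tested an implementation. Whether Lipschitz constants close to $1$ admit a smaller exponent when $m<n$ is not settled here.

\end{document}
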